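# Posterior Sampling in Bayesian Phylogenetics from Polylogarithmically Many Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian phylogenetics learns a latent tree on $n$ taxa from $k$ aligned sites by sampling the posterior over topologies and branch lengths. It is among the most widely used forms of Bayesian structure learning. However, existing sampling guarantees require so many sites that the posterior has collapsed onto one topology.

We give the first polynomial-time sampler, to our knowledge, for a regime where the posterior is spread over $\exp(n/\mathrm{polylog}(n))$ topologies. Fix a reversible substitution model with positive rates. Let the prior have a uniform topology and i.i.d. branch lengths with a smooth positive density on $[0,g]$, so that edges can be arbitrarily short. If $k\ge \mathrm{polylog}(n/\delta)$, then with probability $1-\delta$ over data from this model, we sample the posterior to total variation $\delta$ in time $\mathrm{poly}(n,k,1/\delta)$. We also approximate the marginal likelihood to a factor $1\pm\delta$. Both results follow from a structure theorem: once the long branch lengths are integrated out, the posterior factorizes over small clusters of short edges.

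## 1 Introduction

Phylogenetic reconstruction is the basic structure learning problem for latent tree models. An unknown tree $\mathbf w^\star$ has $n$ labeled leaves, called *taxa*, and a length on each edge. A character evolves along the edges by a continuous-time Markov chain, and only its values at the leaves are recorded. We observe $k$ independent records, called *sites*:
$$\mathbf X=(\mathbf x^{(1)},\dots,\mathbf x^{(k)}),\qquad \mathbf x^{(\ell)}\sim p_{\mathbf w^\star}.$$

Point estimation in this model is well understood. If the edge lengths are bounded above and below, $\mathrm{polylog}(n)$ sites suffice to recover almost every topology in polynomial time [ESSW99]. Without a lower bound, one can still recover all sufficiently long edges and contract the rest [DMR11, GMS12].

These methods do not say which resolutions of the contracted parts are plausible. In practice that question is answered by Bayesian inference [RY96, HR01]. A standard prior $\pi$ draws the topology uniformly and the edge lengths independently from a density $\phi$. The task is then to sample
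$$\pi(\mathbf w\mid\mathbf X)\propto\prod_{e}\phi(w_e)\prod_{\ell\in[k]}p_{\mathbf w}(\mathbf x^{(\ell)}). \tag{1}$$
This distribution is a mixture of $(2n-5)!!$ components, each of dimension $2n-3$, and the components need not be log-concave.

Little is known about the complexity of sampling (1). Mossel and Vigoda [MV06] began its rigorous study by showing that popular Markov chains can be exponentially slow on data from a mixture of two trees. For data from one tree, Štefankovič and Vigoda [ŠV11] proved rapid mixing when all edges are very short and of comparable length, and $k$ is exponential in $n$. One can also appeal to point estimation. The shortest edge under the prior has length about $1/n$, so distance methods recover the entire topology from $n^2\,\mathrm{polylog}(n)$ sites. In both positive cases, almost no uncertainty about the topology remains. This leaves the following question.

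> *Can the phylogenetic posterior be sampled in polynomial time when there are far too few sites to determine the tree?*

### 1.1 Our results

**Sampling and integration.** We answer this question with polylogarithmically many sites. The result covers the two-state symmetric, Jukes–Cantor and general time-reversible models, and priors such as uniform or truncated exponential edge lengths.

**Theorem 1** (informal, see Theorem 3). *Fix a reversible rate matrix with positive off-diagonal entries and a smooth positive density $\phi$ on $[0,g]$. There is a constant $C$ such that if $k\ge\log^C(n/\delta)$, then with probability $\ge1-\delta$ over $\mathbf w^\star\sim\pi$ and $\mathbf X$, the following can be done in time $(nk/\delta)^{O(1)}$.*

1. *Sample a topology and edge lengths within total variation $\delta$ of $\pi(\cdot\mid\mathbf X)$.*
2. *Estimate the marginal likelihood of $\mathbf X$ to a factor $1\pm\delta$.*

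The bound $g$ is an arbitrary constant; in particular, we impose no Kesten–Stigum condition. The exponent of the running time is universal.

**Structure of the posterior.** The algorithm rests on the following description of (1).

**Theorem 2** (informal, see Lemmas 6 and 7 and Proposition 5). *In the setting of Theorem 1, one can compute a partially resolved tree and group its unresolved parts into clusters of $O(\log(nk/\delta)/\log k)$ edges each. Up to total variation $\delta$, a posterior sample refines this tree and resolves the clusters independently.*

The uncertainty in these clusters is substantial. The next bound, proved in Appendix B, shows that for $k=\mathrm{polylog}(n)$ no list of polynomially many topologies carries noticeable posterior mass.

**Proposition 1.** *There is $c>0$, depending only on the rate matrix and $\phi$, such that for all $n\ge4$ and $k\ge1$, the largest posterior probability of a topology has expectation at most $\exp(-cn/k)$.*

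Our exponents are large, and the algorithm is not intended to be practical. The guarantee is on average over the model, and it says nothing about the Markov chains in current software. We do not treat unknown rate matrices, unbounded edge lengths, or topology priors with exponential volume growth such as the Yule prior.

### 1.2 Overview of approach

**Fixing the long edges.** We view a tree as a sparse vector indexed by bipartitions of the taxa. A distance method estimates this vector to $\ell_\infty$ error $k^{-1/3}$. A posterior sample has the same joint law with the data as the truth does, so it is equally close to the estimate. In particular, it contains every edge whose estimated length is at least $k^{-1/10}$. We call these edges *long*.

**Integrating out their lengths.** About $nk^{-1/10}$ short edges remain, and they all interact through the lengths of the long edges. We prove that the posterior is strongly log-concave in those lengths, uniformly over the admissible choices of short edges. The relevant geometric fact is that balls in a uniform random tree grow quadratically. Conditional correlations decay exponentially along paths, so each row of the Hessian has only polylogarithmically many non-negligible entries. Entrywise concentration therefore suffices.

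**Decoupling the clusters.** Strong log-concavity suggests that distant short edges are nearly independent. The direct argument fails, however. Edges just above the threshold can have very large curvature, and the resulting bound on the correlation length exceeds the typical spacing of short edges. We instead couple Langevin diffusions in an exponentially weighted norm, and hold the weight constant across regions of high curvature. Those regions are small, so the correlation length is polylogarithmic.

**Resolving the clusters.** At this range the short edges percolate subcritically. A cluster of $s$ edges can be sampled with $k^{O(s)}\,\mathrm{poly}(nk/\delta)$ log-concave integrations, and $s$ is small enough for this to be polynomial.

### 1.3 Related work

**Phylogenetic likelihoods.** Maximum likelihood reconstruction is NP-hard in the worst case [CT06, Roc06]. Clancy, Lyu and Roch [CLR25] prove strong concavity of the empirical log-likelihood for the two-state symmetric model on any known topology. They assume short edges of comparable length, and a number of sites exponential in the diameter. Our Proposition 4 concerns a smaller neighborhood and trees of polynomial growth. It needs only polylogarithmically many sites, and allows the topology to vary.

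**Approximating the posterior.** Variational methods [ZM19] and conditional clade distributions [Lar13] posit independence between parts of the tree. Theorem 2 proves one such independence property. Many marginal likelihood estimators are compared empirically in [FMW+20]. We know of no polynomial-time accuracy guarantee for these methods in our regime.

**Techniques.** Fixing the large coordinates of a posterior sample by thresholding an $\ell_\infty$ estimator is a technique of Kumar, Sarkar, Tian and Zhu [KSTZ25] for sparse regression. It builds on the comparison between posterior samples and estimators in [JAD+21]. Our tree estimator follows [DMR11], and the small depth of random trees was used in [ESSW99]. Exponential weights go back to [CT73]. See [HS94] for correlation decay under log-concavity, and [KMP24] for almost-sure transport bounds by Langevin coupling. Solving small residual components exhaustively is familiar from [Bec91].

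## 2 Preliminaries

### 2.1 Notation

**General notation.** Vectors and matrices are in boldface, $[n]:=\{1,\dots,n\}$, and $D_{\rm TV}$ is total variation distance. The notation $O(\cdot)$ hides universal constants only. Arithmetic, $\exp$, $\log$, evaluating $\phi$, and drawing a uniform real each take unit time.

**Trees.** A *phylogeny* is an unrooted tree with leaf set $[n]$, internal degrees three, and edge lengths in $(0,g]$. We identify an edge with its *split*, the bipartition of $[n]$ that it induces. A phylogeny is then a vector $\mathbf w$ indexed by splits, where $w_e=0$ if $e$ is absent. We write $d_{\mathbf w}$ for path length. The *hop distance* between edges is their distance in the line graph. A set is *$r$-connected* under a distance if any two of its elements are joined within the set by steps of size at most $r$.

**Contractions.** A tree obtained by contracting edges of a phylogeny is determined by its remaining splits, and can be built from them in polynomial time [SS03, Section 3.1]. We call its vertices *nodes*. By counting degrees, a node that holds $a$ taxa and meets $b$ uncontracted edges contains $s=2a+b-3$ contracted edges. Its possible *resolutions* are the binary trees on these $a+b$ terminals. There are at most $(2s+1)^s$ of them.

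### 2.2 Phylogenetic posterior sampling

Fix a rate matrix $\mathbf Q$ on $q\ge2$ states, with positive off-diagonal entries, reversible with respect to a distribution $\nu$. Let $K_t(i,j):=[\exp(t\mathbf Q)]_{ij}/\nu(j)$. On a phylogeny $\mathbf w$, the states $\sigma$ of the vertices have law
$$\prod_v\nu(\sigma_v)\prod_{e=uv}K_{w_e}(\sigma_u,\sigma_v). \tag{2}$$
Its marginal on the leaves is $p_{\mathbf w}$, which dynamic programming evaluates in polynomial time.

**Model 1.** *Let $n\ge4$, and let $\phi$ be a positive $C^2$ density on $[0,g]$. The prior $\pi$ draws a uniform topology and i.i.d. edge lengths from $\phi$. We draw $\mathbf w^\star\sim\pi$ and observe $k$ independent samples $\mathbf X$ from $p_{\mathbf w^\star}$. Given $\mathbf X,\mathbf Q,\phi$, the goal is to sample $\pi(\cdot\mid\mathbf X)$ and estimate the marginal probability $\Pr[\mathbf X]$.*

After rescaling time, $\mathbf Q$ has an eigenfunction $\psi$ with eigenvalue $-1$ and $\mathbb E_\nu\psi^2=1$. For distinct leaves $a,b$,
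$$\mathbb E_{\mathbf x\sim p_{\mathbf w}}[\psi(x_a)\psi(x_b)]=\exp(-d_{\mathbf w}(a,b)). \tag{3}$$

Fix $\delta\in(0,1)$ and let $L:=\lceil\log_2(nk/\delta)\rceil$. Except in Appendix B, we assume the following.

**Assumption 1.** *$k\ge L^{C_0}$ for a sufficiently large constant $C_0=C_0(\mathbf Q,\phi)$.*

We let $\widetilde O(\cdot)$ hide a factor $L^c$, where $c$ depends on $(\mathbf Q,\phi)$ but not on $C_0$. Thus $\widetilde O(1)$ is smaller than any fixed positive power of $k$. Since $L\ge\log_2k\ge C_0$, we may also assume that $L$ exceeds any constant of the model. In particular, for $t\in(0,g]$,
$$\frac tL\le K_t(i,j)\le L,\qquad |\partial_t^rK_t(i,j)|\le L\quad(r=1,2,3), \tag{4}$$
and each of $q$, $g$, $1/\nu$, $|\psi|$, $\phi$, $|(\log\phi)'|$, $|(\log\phi)''|$ is at most $L$. We use the parameters
$$\epsilon:=k^{-1/3},\qquad\tau:=k^{-1/10},\qquad\Lambda:=\lfloor k^{1/100}\rfloor,$$
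$$R:=L^{10},\qquad\theta:=L^{-27},\qquad\zeta:=2^{-5L},\qquad\xi:=2^{-L^3},\qquad\Delta:=g(3\log_2L+1)+1.$$
Note that $\exp(\Delta)=\widetilde O(1)$. Proofs for the rest of this section are in Appendix A.

### 2.3 Geometry and estimation of random phylogenies

Call an edge of $\mathbf w^\star$ *thick* if its length exceeds $L^{-4}$. Contracting all other edges gives the *skeleton*. A vertex is *located* at the skeleton node containing it. An edge has the location of its endpoint farther from taxon 1. We write $D(\cdot,\cdot)$ for the graph distance in the skeleton between locations. The skeleton is used only in the analysis.

**Definition 1.** *The phylogeny $\mathbf w^\star$ is* regular *if the following hold.*

- **(R1)** *Every edge has length at least $\zeta$.*
- **(R2)** *For every edge and each endpoint $v$, some leaf on the side of $v$ is at most $3\log_2L$ edges from $v$.*
- **(R3)** *Every skeleton node contains fewer than $L$ contracted edges. For each integer $r\ge0$, at most $L^4(r+1)^2$ edges are within $D$-distance $r$ of it.*
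- **(R4)** *Every set of edges of length $\le\theta$ that is $3R$-connected under $D$ has fewer than $L$ elements.*
- **(R5)** *Every set of edges of length $\le2\tau$ that is $2\Lambda$-connected in hop distance has at most $100L/\log_2k$ elements.*

**Lemma 1.** *A draw $\mathbf w^\star\sim\pi$ is regular with probability $1-O(2^{-3L})$.*

**Proposition 2.** *There is a polynomial-time algorithm that maps $\mathbf X$ to a sparse vector $\widehat{\mathbf w}$ with entries in $[0,g]$. For every regular $\mathbf w^\star$, with probability $\ge1-2^{-3L}$,*
$$\operatorname{supp}(\widehat{\mathbf w})\subseteq\operatorname{supp}(\mathbf w^\star),\qquad\|\widehat{\mathbf w}-\mathbf w^\star\|_\infty\le\epsilon.$$

### 2.4 Log-concave densities on a box

**Proposition 3** ([AK91, LV06]). *Let $V$ be convex and $A$-Lipschitz on $[0,1]^m$, and given by an evaluation oracle. In time $\mathrm{poly}(m,A,1/\eta)$, one can sample within total variation $\eta$ of the density $\propto\exp(-V)$, and estimate $\int\exp(-V)$ to a factor $1\pm\eta$ with probability $\ge1-\eta$.*

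**Lemma 2.** *Let $V_0,V_1$ be $C^2$ functions on a compact box $\mathcal K$, let $\mathbf W$ be a positive diagonal matrix, and let $\alpha>0$. Suppose that for all $\mathbf t\in\mathcal K$ and all $\mathbf y$,*
$$\mathbf y^\top\mathbf W\,\nabla^2V_0(\mathbf t)\,\mathbf W^{-1}\mathbf y\ge\alpha\|\mathbf y\|_2^2,\qquad\|\mathbf W(\nabla V_0(\mathbf t)-\nabla V_1(\mathbf t))\|_2\le\beta.$$
*Then the densities $\propto\exp(-V_0)$ and $\propto\exp(-V_1)$ on $\mathcal K$ have a coupling $(\mathbf t,\mathbf t')$ with $\|\mathbf W(\mathbf t-\mathbf t')\|_2\le\beta/\alpha$ almost surely.*

## 3 The likelihood near the true tree

In this section we fix a regular $\mathbf w^\star$ and define
$$\mathcal B:=\{\text{phylogenies }\mathbf w\text{ with edge lengths in }[\zeta,g]\text{ and }\|\mathbf w-\mathbf w^\star\|_\infty\le2\epsilon\},$$
$$E^\star:=\{e:w^\star_e\ge\tau/2\}.$$
Trees in $\mathcal B$ can have different topologies, but each contains every $e\in E^\star$, with $w_e\ge\tau/4$. Section 3.1 proves correlation decay on these trees. Section 3.2 deduces that the log-likelihood is strongly concave in the coordinates $E^\star$ throughout $\mathcal B$.

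### 3.1 Decay of correlations

We first check that the trees in $\mathcal B$ share one geometry. The word "thick" always refers to lengths in $\mathbf w^\star$.

**Lemma 3.** *Let $\mathbf w\in\mathcal B$.*

1. *Contracting the non-thick edges of $\mathbf w$ gives the skeleton of $\mathbf w^\star$. The location of a taxon or split does not depend on $\mathbf w$, and (R3) holds for $\mathbf w$.*
2. *For every edge of $\mathbf w$ and each endpoint $v$, there is a path from $v$ to a leaf on its side with at most $3\log_2L+1$ thick edges and length at most $\Delta$.*

*Proof.* All thick edges lie in $E^\star$, so the two contractions have the same splits and coincide. Identify a split with its side not containing taxon 1. It is located just below the smallest thick split containing it, or at the node of taxon 1 if there is none. This rule does not involve $\mathbf w$. The number of contracted edges in a node is also determined by the skeleton, which gives (R3).

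For the second claim, walk from $v$ away from the given edge until reaching a leaf or crossing a thick edge. In the latter case, (R2) gives a leaf at most $3\log_2L$ further thick edges away. The resulting path visits at most $3\log_2L+2$ nodes. Each contributes fewer than $L$ non-thick edges, of length at most $2L^{-4}$ each, so these edges have total length at most 1. ∎

An edge *separates* vertex sets $A,A'$ if it has $A$ on one side and $A'$ on the other.

**Lemma 4.** *Let $\mathbf w\in\mathcal B$, and condition (2) on the states of any set of leaves. Suppose at least $R/2$ thick edges separate $A$ from $A'$. Then the conditional laws of $\sigma_{A'}$ given any two feasible values of $\sigma_A$ are within total variation $\xi$. In particular,*
$$|\operatorname{Cov}(F(\sigma_A),F'(\sigma_{A'}))|\le2\xi\|F\|_\infty\|F'\|_\infty.$$

*Proof.* The separating edges form a path $v_0,\dots,v_m$, and $\sigma_A,\sigma_{v_0},\dots,\sigma_{v_m},\sigma_{A'}$ is a Markov chain under the conditional law. Its transition across an edge $e$ has the form
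$$\frac{K_{w_e}(i,j)\,\gamma(j)}{\sum_{j'}K_{w_e}(i,j')\,\gamma(j')}\ge\frac{w_e}{L^2}\,\gamma(j).$$
Here $\gamma$ is a probability vector that accounts for the observations beyond $e$ and does not depend on $i$. The inequality is (4). Thick edges have $w_e\ge L^{-4}/2$, so each contracts total variation by a factor $1-L^{-6}/2$. Finally, $(1-L^{-6}/2)^{R/2}\le\exp(-L^4/4)\le\xi$. ∎

We next translate this into bounds on derivatives. Write $\partial_e:=\partial/\partial w_e$ and, for $e=uv$, let $S_e:=\partial_e\log K_{w_e}(\sigma_u,\sigma_v)$. By (4), $|S_e|\le L^2/w_e$ and $|\partial_eS_e|\le2L^4/w_e^2$. Differentiating (2) gives, for any set $I$ of leaves,
$$\partial_e\log p_{\mathbf w}(\mathbf x)=\mathbb E[S_e\mid\mathbf x],\qquad\partial_e\mathbb E[F\mid\mathbf x_I]=\mathbb E[\partial_eF\mid\mathbf x_I]+\operatorname{Cov}(F,S_e\mid\mathbf x_I). \tag{5}$$
Hence
$$h_{ef}(\mathbf w,\mathbf x):=-\partial_e\partial_f\log p_{\mathbf w}(\mathbf x)=-\operatorname{Cov}(S_e,S_f\mid\mathbf x)-\mathbb 1_{e=f}\,\mathbb E[\partial_eS_e\mid\mathbf x]. \tag{6}$$
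For every $\mathbf w\in\mathcal B$ and every $\mathbf x$, these bounds and Lemma 4 yield
$$|h_{ef}(\mathbf w,\mathbf x)|\le\frac{3L^4}{w_ew_f},\qquad\text{and}\qquad|h_{ef}(\mathbf w,\mathbf x)|\le2^{O(L)}\xi\ \text{ if }D(e,f)>R. \tag{7}$$

### 3.2 Strong concavity

Define the Fisher information and its empirical counterpart, as matrices indexed by $E^\star$:
$$\mathbf J_{ef}(\mathbf w):=\mathbb E_{\mathbf x\sim p_{\mathbf w}}h_{ef}(\mathbf w,\mathbf x),\qquad\mathbf H_{ef}(\mathbf w):=\frac1k\sum_{\ell\in[k]}h_{ef}(\mathbf w,\mathbf x^{(\ell)}).$$
We bound $\mathbf J$ from below by applying the Cramér–Rao argument to local statistics.

**Lemma 5.** *There is $\lambda>0$ with $1/\lambda=\widetilde O(1)$ such that $\mathbf J(\mathbf w)\succeq\lambda\mathbf I$ for all $\mathbf w\in\mathcal B$.*

*Proof.* Fix $\mathbf w$ and $e=uv\in E^\star$. If $u$ is a leaf, set $a=a'=u$. Otherwise, use Lemma 3 to choose leaves $a,a'$, one behind each of the other two edges at $u$. Choose $b,b'$ at $v$ in the same way. For all edge lengths on this topology,
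$$w_e=\tfrac12\big(d_{\mathbf w}(a,b)+d_{\mathbf w}(a',b')-d_{\mathbf w}(a,a')-d_{\mathbf w}(b,b')\big).$$
Drop any term with two equal leaves, and write the result as $\sum c_{yy'}d_{\mathbf w}(y,y')$. Define
$$F_e(\mathbf x):=-\sum c_{yy'}\exp(d_{\mathbf w}(y,y'))\,\psi(x_y)\psi(x_{y'}).$$
The distances involved are at most $2\Delta+3g$, so $\|F_e\|_\infty=\widetilde O(1)$. Hold the function $F_e$ fixed and differentiate its expectation using (3). Under $p_{\mathbf w}$, this gives
$$\operatorname{Cov}(F_e,\partial_f\log p_{\mathbf w})=\sum c_{yy'}\,\partial_fd_{\mathbf w}(y,y')=\mathbb 1_{e=f}.$$

Let $\boldsymbol\Sigma$ be the covariance matrix of $(F_e)_{e\in E^\star}$. The leaves used by $F_e$ are within $D$-distance $L$ of $e$. Lemma 4 therefore gives $|\boldsymbol\Sigma_{ef}|=\widetilde O(\xi)$ when $D(e,f)>R$. By (R3), each row has $\widetilde O(1)$ other entries, each of size $\widetilde O(1)$. Thus $\|\boldsymbol\Sigma\|_{\rm op}=\widetilde O(1)$.

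Since $\mathbf J(\mathbf w)$ is the covariance matrix of the scores, Cauchy–Schwarz gives, for every $\mathbf v$,
$$\|\mathbf v\|_2^4=\operatorname{Cov}\Big(\sum_ev_eF_e,\ \sum_fv_f\,\partial_f\log p_{\mathbf w}\Big)^2\le(\mathbf v^\top\boldsymbol\Sigma\mathbf v)(\mathbf v^\top\mathbf J(\mathbf w)\mathbf v).$$
The claim follows. ∎

**Proposition 4.** *With probability $\ge1-2^{-3L}$ over $\mathbf X$, we have $\mathbf H(\mathbf w)\succeq\frac\lambda2\mathbf I$ for all $\mathbf w\in\mathcal B$.*

*Proof.* We show that, simultaneously for all $\mathbf w\in\mathcal B$ and $e,f\in E^\star$ with $D(e,f)\le R$,
$$|\mathbf H_{ef}(\mathbf w)-\mathbf J_{ef}(\mathbf w)|=\widetilde O(\epsilon/\tau^2)=\widetilde O(k^{-2/15}). \tag{8}$$
Each row has $\widetilde O(1)$ such entries by (R3), and the others are at most $2^{O(L)}\xi$ by (7). So (8) implies $\|\mathbf H-\mathbf J\|_{\rm op}\le\lambda/2$, and Lemma 5 finishes the proof.

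*Restricting to a window.* Fix such a pair $e,f$. Let $U$ be the subtree of $\mathbf w$ on the vertices within $D$-distance $2R$ of $e$. By Lemma 3, its set $I$ of taxa and its number of edges $m=\widetilde O(1)$ do not depend on $\mathbf w$.

Define $h^I(\mathbf w,\mathbf x)$ by the right side of (6), conditioning only on $\mathbf x_I$. It depends only on $\mathbf x_I$ and on the shape and edge lengths of $U$. It satisfies $|h^I|\le\bar h:=48L^4/\tau^2$.

Each leaf outside $I$ is separated from the endpoints of $e$ and $f$ by at least $R/2$ thick edges. Reveal these leaves one at a time. By Lemma 4, each changes the joint conditional law of the endpoint states by at most $\xi$. Hence
$$|h_{ef}(\mathbf w,\mathbf x)-h^I(\mathbf w,\mathbf x)|\le2^{O(L)}\xi. \tag{9}$$

*Changing the generating tree.* The coordinatewise minimum of $\mathbf w$ and $\mathbf w^\star$ is reached from either tree by shortening each edge by at most $2\epsilon$, where length zero means contraction. Only the $m$ edges in the window affect the law of $\mathbf x_I$. By (4), shortening one of them changes that law by at most $2L\epsilon$ in total variation. Thus
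$$\big|\mathbb E_{p_{\mathbf w}}h^I(\mathbf w,\cdot)-\mathbb E_{p_{\mathbf w^\star}}h^I(\mathbf w,\cdot)\big|\le8Lm\epsilon\bar h. \tag{10}$$

*Uniform concentration.* The window has at most $(2L)^m$ possible shapes. For a fixed shape, (4) and (5) show that $h^I$ is $2^{O(L)}$-Lipschitz in each length on $[\zeta,g]^m$. The functions $\{h^I(\mathbf w,\cdot):\mathbf w\in\mathcal B\}$ therefore contain a supremum-norm $\epsilon$-net of size $2^{O(Lm)}=\exp(\widetilde O(1))$.

By Hoeffding's inequality, the empirical mean of one net function deviates from its mean by more than $\bar h\epsilon$ with probability at most $2\exp(-k^{1/3}/2)$. Take a union bound over the nets for all of the at most $4n^2$ pairs. Except with probability $2^{-3L}$, every $h^I(\mathbf w,\cdot)$ then has deviation at most $(\bar h+2)\epsilon$. Together with (9) and (10), this proves (8). ∎

## 4 Posterior sampling over phylogenies

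Section 4.1 confines the posterior to a product set. Section 4.2 shows that its marginal on the short edges is nearly a product measure. Section 4.3 samples each factor, and Section 4.4 assembles the result.

### 4.1 Localizing the posterior

With $\widehat{\mathbf w}$ from Proposition 2, let
$$\Omega:=\{\text{phylogenies }\mathbf w\text{ with edge lengths in }[\zeta,g]\text{ and }\|\mathbf w-\widehat{\mathbf w}\|_\infty\le\epsilon\}.$$
Let $\mathcal E$ be the event that $\mathbf w^\star$ is regular, the conclusions of Propositions 2 and 4 hold, and $\pi(\Omega\mid\mathbf X)\ge1-2^{-L}$. The next lemma is the transfer from estimators to posterior samples used in [JAD+21, KSTZ25].

**Lemma 6.** *Under Model 1, $\Pr[\mathcal E]\ge1-O(2^{-2L})$.*

*Proof.* The first three conditions fail with probability $O(2^{-3L})$, and when they hold, $\mathbf w^\star\in\Omega$. Since $\Omega$ is a function of $\mathbf X$,
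$$\mathbb E\,\pi(\Omega^c\mid\mathbf X)=\Pr[\mathbf w^\star\notin\Omega]=O(2^{-3L}).$$
Markov's inequality gives the last condition. ∎

We work on $\mathcal E$ through Section 4.3. Then $\mathbf w^\star\in\Omega\subseteq\mathcal B$.

Call a split $e$ *long* if $\widehat w_e\ge\tau$. Long splits belong to $E^\star$, and all thick edges are long. Contracting the other edges of any $\mathbf w\in\Omega$ gives one and the same tree, the *backbone*, which we can compute. A backbone node is *open* if it contains a contracted edge. Each open node lies inside one skeleton node, so it has a location.

Link two open nodes if their graph distance in the backbone is at most $\Lambda$. The connected components are the *clusters*. We write $\mathbf w=(\mathbf u,\mathbf t)$, where $\mathbf t$ lists the lengths of the long edges and $\mathbf u_z$ gives the resolution and edge lengths inside the open node $z$.

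**Lemma 7.** *We have $\Omega=\big(\prod_z\Omega_z\big)\times\mathcal K$. Here $\mathcal K$ is a box, and $\Omega_z$ is a disjoint union of boxes, at most one for each resolution. All side lengths lie in $[\epsilon/2,2\epsilon]$. Each cluster contains at most $100L/\log_2k$ contracted edges.*

*Proof.* Consider a split $e$ that is not long. If it occurs in some refinement of the backbone, it belongs to a unique open node, as in Lemma 3. Its constraints then involve only that node. Otherwise $w_e=\widehat w_e=0$ for every refinement, because $\operatorname{supp}(\widehat{\mathbf w})\subseteq\operatorname{supp}(\mathbf w^\star)$. This proves the product form.

A resolution is allowed exactly when it contains all splits of its node with $\widehat w_e>\epsilon$. Each edge that is present ranges over $[\widehat w_e-\epsilon,\widehat w_e+\epsilon]\cap[\zeta,g]$, which gives the side lengths.

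For the last claim we may count edges in $\mathbf w^\star$. Its contracted edges have length at most $\tau+\epsilon\le2\tau$. All open nodes on the path between two linked nodes belong to the same cluster. Consecutive ones are joined in $\mathbf w^\star$ by at most $\Lambda$ edges. The contracted edges of a cluster are therefore $2\Lambda$-connected in hop distance, and (R5) applies. ∎

On $\Omega$, with counting measure on resolutions and Lebesgue measure on lengths, the posterior density is proportional to $\exp(-V)$, where
$$V(\mathbf u,\mathbf t):=-\sum_{\ell\in[k]}\log p_{\mathbf w}(\mathbf x^{(\ell)})-\sum_{e\in\operatorname{supp}(\mathbf w)}\log\phi(w_e).$$
Set $\alpha:=k\lambda/8\ge1$. By Proposition 4 and (5), everywhere on $\Omega$,
$$\nabla^2_{\mathbf t}V\succeq\Big(\frac{k\lambda}2-L\Big)\mathbf I\succeq2\alpha\mathbf I,\qquad|w_e\,\partial_eV|\le2kL^2\ \text{ for every edge }e. \tag{11}$$
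The marginal density of $\mathbf u$ is proportional to
$$Z(\mathbf u):=\int_{\mathcal K}\exp(-V(\mathbf u,\mathbf t))\,\mathrm d\mathbf t.$$
Rescale $\mathcal K$ to the unit cube. By (11), Proposition 3 then lets us estimate $Z(\mathbf u)$, and sample $\mathbf t$ given $\mathbf u$, to accuracy $\eta$ in time $\mathrm{poly}(n,k,1/\eta)$.

### 4.2 Decoupling the clusters

Four configurations $\mathbf u^{ij}\in\prod_z\Omega_z$, for $i,j\in\{0,1\}$, form a *rectangle at $(z,z')$* if they agree outside $z$ and $z'$, their value at $z$ depends only on $i$, and their value at $z'$ depends only on $j$. We write $V_{ij}:=V(\mathbf u^{ij},\cdot)$. We first bound the direct interactions, with $\mathbf t$ held fixed.

**Lemma 8.** *The following hold for every $\mathbf t\in\mathcal K$.*

1. *Let $\mathbf u,\mathbf u'$ differ only at $z$, and let $e$ be long. Then $|\partial_eV(\mathbf u,\mathbf t)-\partial_eV(\mathbf u',\mathbf t)|$ is at most $2^{O(L)}$. If $D(e,z)>R$, it is at most $2^{O(L^2)}\xi$.*
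2. *For a rectangle at $(z,z')$ with $D(z,z')>R$, we have $|V_{00}-V_{10}-V_{01}+V_{11}|\le2^{O(L^2)}\xi$.*

*Proof.* The bound $2^{O(L)}$ follows from (11). The prior terms cancel in the other two expressions. As $k\le2^L$, it suffices to treat one site $\mathbf x$.

Let $\mathbf w=(\mathbf u,\mathbf t)$ and $\mathbf w'=(\mathbf u',\mathbf t)$. Let $A$ consist of the outer endpoints of the long edges at $z$. Multiply the factors of (2) belonging to the vertices in $z$ and to the edges touching them. Fix the leaves in $z$ according to $\mathbf x$, and sum over the other states in $z$. This gives a function $G(\sigma_A)$ for $\mathbf w$, and a function $G'(\sigma_A)$ for $\mathbf w'$.

There are at most $q^L$ terms, each with $O(L)$ factors between $2^{-O(L)}$ and $2^{O(L)}$. So $F:=G'/G$ lies between $2^{-O(L^2)}$ and $2^{O(L^2)}$. All other factors are shared by the two trees, and hence
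$$\frac{p_{\mathbf w'}(\mathbf x)}{p_{\mathbf w}(\mathbf x)}=\mathbb E_{\mathbf w}[F(\sigma_A)\mid\mathbf x].$$
If $D(e,z)>R$, then $F$ does not involve $w_e$. By (5), the derivative in $w_e$ of the logarithm of this ratio is $\operatorname{Cov}(F,S_e\mid\mathbf x)/\mathbb E[F\mid\mathbf x]$. The set $A$ is within $D$-distance 1 of $z$, so Lemma 4 proves the first claim.

For the second claim, start from $\mathbf u^{00}$ and let $F,F'$ be the ratios for the changes at $z$ and $z'$. They involve disjoint factors of (2), so making both changes gives the ratio $FF'$. The mixed difference of $\log p_{\mathbf w}(\mathbf x)$ is therefore
$$\log\left(1+\frac{\operatorname{Cov}(F,F'\mid\mathbf x)}{\mathbb E[F\mid\mathbf x]\,\mathbb E[F'\mid\mathbf x]}\right),$$
and Lemma 4 applies again. ∎

The main step is to show that integrating over $\mathbf t$ does not create interactions between clusters.

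**Lemma 9.** *For every rectangle at open nodes $z,z'$ in different clusters,*
$$\left|\log\frac{Z(\mathbf u^{11})\,Z(\mathbf u^{00})}{Z(\mathbf u^{10})\,Z(\mathbf u^{01})}\right|\le2^{O(L^2)}\sqrt\xi.$$

*Proof.* The path between $z$ and $z'$ in $\mathbf w^\star$ has more than $\Lambda$ edges. By (R3), $D(z,z')\ge\Lambda/L-1>R$.

Let $\mu_j\propto\exp(-V_{0j})$ on $\mathcal K$, and let $\Phi_j:=V_{0j}-V_{1j}$. Then
$$\frac{Z(\mathbf u^{1j})}{Z(\mathbf u^{0j})}=\mathbb E_{\mathbf t\sim\mu_j}\exp(\Phi_j(\mathbf t)). \tag{12}$$
We will couple $\mu_0$ and $\mu_1$ so that they almost agree on the edges near $z$.

*A distance that ignores high curvature.* Call an edge of $\mathbf w^\star$ *stiff* if its length is at most $\theta$. Call a skeleton edge *calm* if neither of its ends is within $D$-distance $R$ of a stiff edge. Let $\rho(\cdot,\cdot)$ count the calm edges on the skeleton path between two locations. This is a pseudometric with $\rho\le D$. We claim that
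$$\rho(e,f)=0\ \text{ if }e\text{ is stiff and }D(e,f)\le R,\qquad\text{and}\qquad\rho\ge\Big\lfloor\frac D{3RL}\Big\rfloor. \tag{13}$$

The first statement is immediate from the definition. For the second, take a path of non-calm skeleton edges and choose a stiff witness for each. Consecutive witnesses are within distance $2R+2\le3R$. By (R4) there are fewer than $L$ distinct witnesses. The path thus has at most $3R(L-2)+2R+2<3RL$ edges, which proves (13).

*The weighted Hessian.* For $\kappa\in(0,1/R]$ to be chosen, define a diagonal matrix on the long edges by
$$W_e:=\min\{\exp(\kappa\,\rho(e,z')),\ \xi^{-1/2}\}.$$
Let $\mathbf A:=\nabla^2V_{00}(\mathbf t)$. The matrix $\mathbf W\mathbf A\mathbf W^{-1}-\mathbf A$ has zero diagonal, and its other entries are $\mathbf A_{ef}(W_e/W_f-1)$. There are three cases.

- If $D(e,f)>R$, then (7) bounds the entry by $2^{O(L)}\sqrt\xi$.
- If $D(e,f)\le R$ and $e$ or $f$ is stiff, then $W_e=W_f$ by (13), so the entry is zero.
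- Otherwise $w_e,w_f\ge\theta/2$. Then $|\mathbf A_{ef}|\le12kL^4/\theta^2$ by (7), and $|W_e/W_f-1|\le2\kappa R$.

By (R3), all absolute row and column sums are at most $\widetilde O(\kappa k)+2^{O(L)}\sqrt\xi$. Since $k/\alpha=\widetilde O(1)$, we can choose $\kappa$ with $1/\kappa=\widetilde O(1)$ so that these sums are at most $\alpha$. Then $\|\mathbf W\mathbf A\mathbf W^{-1}-\mathbf A\|_{\rm op}\le\alpha$. With (11), this verifies the first hypothesis of Lemma 2.

*The coupling.* The potentials $V_{00}$ and $V_{01}$ differ by a change at $z'$. If $D(e,z')\le R$, then $W_e\le3$. Otherwise $W_e\le\xi^{-1/2}$, and the stronger bound in Lemma 8(1) applies. Hence
$$\|\mathbf W(\nabla V_{00}-\nabla V_{01})\|_2\le2^{O(L)}.$$
Lemma 2 gives a coupling of $\mathbf t\sim\mu_0$ and $\mathbf t'\sim\mu_1$ with $\|\mathbf W(\mathbf t-\mathbf t')\|_2\le2^{O(L)}$ almost surely.

Suppose $D(e,z)\le R$. Then $D(e,z')\ge\Lambda/L-1-R$. By (13) and Assumption 1, $\kappa\,\rho(e,z')\ge\Lambda/\widetilde O(1)\ge L^3$, so $W_e=\xi^{-1/2}$. For these coordinates,
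$$|t_e-t'_e|\le2^{O(L)}\sqrt\xi,\qquad|\partial_e\Phi_0|\le2^{O(L)}.$$
For all other coordinates, $|t_e-t'_e|\le2\epsilon$ and $|\partial_e\Phi_0|\le2^{O(L^2)}\xi$, by Lemma 8(1). Lemma 8(2) also gives $\|\Phi_0-\Phi_1\|_\infty\le2^{O(L^2)}\xi$. Therefore
$$|\Phi_0(\mathbf t)-\Phi_1(\mathbf t')|\le2^{O(L^2)}\sqrt\xi\quad\text{almost surely}.$$
The logarithms of the two expectations in (12) differ by at most the same amount. ∎

Fix any reference point $\mathbf u^0\in\prod_z\Omega_z$. For a cluster $\mathcal C$, let $Z_{\mathcal C}(\mathbf u_{\mathcal C})$ be the value of $Z$ at the configuration equal to $\mathbf u_{\mathcal C}$ on $\mathcal C$ and to $\mathbf u^0$ elsewhere.

**Proposition 5.** *For every $\mathbf u\in\prod_z\Omega_z$,*
$$\left|\log\frac{Z(\mathbf u)}{Z(\mathbf u^0)}-\sum_{\mathcal C}\log\frac{Z_{\mathcal C}(\mathbf u_{\mathcal C})}{Z(\mathbf u^0)}\right|\le2^{-L^2}.$$
*In particular, the law of $\mathbf u$ under $\pi(\cdot\mid\mathbf X,\Omega)$ is within total variation $O(2^{-L^2})$ of the product of the densities $\propto Z_{\mathcal C}$.*

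*Proof.* Change $\mathbf u^0$ into $\mathbf u$ one open node at a time. Consider the increment of $\log Z$ at a node $z\in\mathcal C$. Reset to $\mathbf u^0$, one by one, the previously changed nodes outside $\mathcal C$. By Lemma 9, each reset alters the increment by at most $2^{O(L^2)}\sqrt\xi$.

After these resets, the increments within $\mathcal C$ sum to $\log(Z_{\mathcal C}(\mathbf u_{\mathcal C})/Z(\mathbf u^0))$. There are at most $4n^2$ resets in total, and $4n^2\,2^{O(L^2)}\sqrt\xi\le2^{-L^2}$. ∎

### 4.3 Sampling within a cluster

The log-likelihood can be steep near length zero, so we use the logarithms of the lengths as coordinates on $\Omega_{\mathcal C}:=\prod_{z\in\mathcal C}\Omega_z$. In these coordinates, the target density is proportional to
$$P_{\mathcal C}:=Z_{\mathcal C}\cdot\prod_{e\text{ contracted in }\mathcal C}w_e.$$
Volumes and uniform distributions on $\Omega_{\mathcal C}$ below refer to these coordinates.

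> **Algorithm 1:** $\mathsf{SamplePhylogeny}(\mathbf X,\delta)$
>
> 1. Compute $\widehat{\mathbf w}$, the backbone and the clusters. Enumerate the boxes of each $\Omega_{\mathcal C}$ and choose $\mathbf u^0$. Set $\eta:=2^{-L}$ and $N:=2^{404L}$.
> 2. For each cluster $\mathcal C$, independently:
>    - Draw $N$ independent uniform points of $\Omega_{\mathcal C}$.
>    - Estimate $P_{\mathcal C}$ at each point by Proposition 3, with accuracy $\eta/N$.
>    - Choose $\mathbf u_{\mathcal C}$ among the points with probability proportional to the estimates.
> 3. Sample $\mathbf t\in\mathcal K$ from the density $\propto\exp(-V(\mathbf u,\cdot))$ by Proposition 3, with accuracy $\eta$.
> 4. Return $(\mathbf u,\mathbf t)$.

**Lemma 10.** *The law of $\mathbf u_{\mathcal C}$ in Algorithm 1 is within total variation $O(\eta)$ of the density $\propto Z_{\mathcal C}$. With probability $1-O(\eta)$, the average of the $N$ estimates times $\operatorname{vol}(\Omega_{\mathcal C})$ is within a factor $1\pm O(\eta)$ of $\int Z_{\mathcal C}\,\mathrm d\mathbf u_{\mathcal C}$.*

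*Proof.* Let $\mathcal C$ contain $s$ contracted edges, so $k^s\le2^{100L}$ by Lemma 7. In logarithmic coordinates, $\Omega_{\mathcal C}$ consists of at most $(2s+1)^s$ boxes, with sides between $\epsilon/(2g)\ge k^{-3}$ and $6L$. Its volume is thus at most $k^s$.

By (11), $\log P_{\mathcal C}$ is $k^2$-Lipschitz in each coordinate. A maximizer of $P_{\mathcal C}$ lies in a cube of side $k^{-3}$ inside its box. On that cube, $\log P_{\mathcal C}$ varies by at most $s/k\le1$. So the maximum of $P_{\mathcal C}$ is at most $3k^{4s}\le2^{401L}$ times its average.

Let $r_1,\dots,r_N$ be the values of $P_{\mathcal C}$ at the sampled points, divided by this average, and let $\bar r$ be their mean. Then $\mathbb E\bar r=1$ and $\operatorname{Var}(\bar r)\le2^{401L}/N=\eta^3$.

For an event $A$, let $\bar r_A$ be $1/N$ times the sum of the $r_i$ over the points in $A$. Its expectation is the target probability of $A$. With exact weights, the chosen point lies in $A$ with probability $\mathbb E[\bar r_A/\bar r]$, and
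$$\mathbb E\,|\bar r_A/\bar r-\bar r_A|\le\mathbb E\,|1-\bar r|\le\eta.$$
Chebyshev's inequality also gives $|\bar r-1|\le\eta$ with probability $\ge1-\eta$. This proves both claims for exact weights.

Except with probability $\eta$, all estimated weights are within a factor $1\pm\eta$ of the exact ones. This adds $O(\eta)$ to each error. ∎

### 4.4 Proof of Theorem 3

**Theorem 3.** *For every $(\mathbf Q,\phi)$ as in Model 1, there is a constant $C$ such that the following holds whenever $\delta\in(0,1)$ and $k\ge\log^C(n/\delta)$. There is a randomized algorithm running in time $(nk/\delta)^{O(1)}$ that outputs a phylogeny $\mathbf w$ and a number $\widehat P$. With probability $\ge1-\delta$ over Model 1, the data $\mathbf X$ satisfy*
$$D_{\rm TV}\big(\operatorname{Law}(\mathbf w\mid\mathbf X),\ \pi(\cdot\mid\mathbf X)\big)\le\delta,$$
*and, with probability $\ge1-\delta$ over the algorithm's randomness, $|\widehat P-\Pr[\mathbf X]|\le\delta\Pr[\mathbf X]$.*

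*Proof.* The hypothesis gives $k\ge(\log4)^C$ and $L=O(k^{1/C}+\log k)$. So Assumption 1 holds for large enough $C$. By Lemma 6, $\mathcal E$ has probability at least $1-\delta$. Suppose it holds, and run Algorithm 1.

There are four sources of total variation error:

- Restricting the posterior to $\Omega$ costs $2^{-L}$.
- Replacing the marginal of $\mathbf u$ by a product costs $O(2^{-L^2})$, by Proposition 5.
- Sampling the at most $2n$ clusters costs $O(n\eta)$, by Lemma 10.
- Sampling $\mathbf t$ costs $\eta$.

The total is $O(n2^{-L})=O(\delta/k)\le\delta$.

For the marginal likelihood, the definition of $\mathcal E$ and Proposition 5 give
$$\Pr[\mathbf X]=\frac{1\pm O(2^{-L})}{(2n-5)!!}\ Z(\mathbf u^0)\prod_{\mathcal C}\frac{\int Z_{\mathcal C}\,\mathrm d\mathbf u_{\mathcal C}}{Z(\mathbf u^0)}.$$
Estimate $Z(\mathbf u^0)$ by Proposition 3 with accuracy $\eta$, and each integral by Lemma 10. The relative error and the failure probability are both $O(n\eta)\le\delta$.

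On $\mathcal E$, the algorithm enumerates $2^{O(L)}$ boxes and makes $2^{O(L)}$ calls to Proposition 3, each taking time $2^{O(L)}$. We enforce this time limit on all inputs, returning an arbitrary answer if it is exceeded or a step is undefined. Since $2^L\le2nk/\delta$, the running time follows. ∎

## A Deferred proofs from Section 2

### A.1 Proof of Lemma 1

Property (R1) fails with probability at most $2nL\zeta\le2^{-3L}$.

**Volume growth.** Condition on a given split being an edge, and suppose one side has $m$ taxa. That side is a uniform rooted binary tree on $m$ labeled leaves. Each such tree has $2^{m-1}$ plane embeddings, so its shape is that of a uniform plane binary tree. Equivalently, it is a branching process with 0 or 2 children, each with probability $1/2$, conditioned to have $m$ leaves. The conditioning event has probability
$$\frac1m\binom{2m-2}{m-1}2^{1-2m}\ge\frac1{4m^2}.$$

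Let $N_r$ be the size of generation $r\ge1$ in the unconditioned process. The offspring generating function $f(y)=(1+y^2)/2$ satisfies $f(1+\frac1j)\le1+\frac1{j-1}$ for $j\ge2$. Iterating from $j=2r$ gives $\mathbb E(1+\frac1{2r})^{N_r}\le2$. Since $\log(1+\frac1{2r})\ge\frac1{3r}$,
$$\Pr[N_r>30rL]\le2\exp(-10L).$$

There are at most $4n$ sides of edges and $n$ generations. The expected number of violations in $\mathbf w^\star$ is thus at most $32n^4\exp(-10L)\le2^{-3L}$. If there is none, then for every edge and every $r\ge1$,
$$\#\{\text{edges within hop distance }r\}\le1+30Lr(r+1)\le L^2r^2. \tag{14}$$
Condition on a topology satisfying (14). If (R2) failed, there would be $2^r\ge L^3$ edges at hop distance $r=\lfloor3\log_2L\rfloor+1$ from some edge. This contradicts (14).

**Percolation.** In a graph of maximum degree $d$, at most $(3d)^s$ connected sets of size $s$ contain a given vertex. Edge lengths are independent of each other and of the topology, and each is at most $p$ with probability at most $Lp$. So the probability that some $s$ edges of length $\le p$ are $r$-connected in hop distance is at most
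$$2n\,(3L^3r^2p)^s. \tag{15}$$
Any larger $r$-connected set contains an $r$-connected subset of size $s$. We apply (15) three times, and each bound is at most $2^{-3L}$.

- Take $(r,p,s)=(1,L^{-4},L)$. Then every skeleton node has fewer than $L$ contracted edges. Consequently, vertices at $D$-distance at most $r'$ are joined by fewer than $(r'+1)L$ edges. With (14), this gives (R3).
- Take $(r,p,s)=(4L^{11},\theta,L)$. Since $D$-distance at most $3R$ implies hop distance at most $(3R+1)L\le4L^{11}$, this gives (R4).
- Take $r=2\Lambda$, $p=2\tau$ and $s=\lfloor100L/\log_2k\rfloor+1$. The base in (15) is at most $24L^3k^{-2/25}\le k^{-1/20}$, so (15) is at most $2n\,2^{-5L}$. This gives (R5). ∎

### A.2 Proof of Proposition 2

Following [DMR11], we find splits among nearby taxa and extend them by connectivity. Write $d:=d_{\mathbf w^\star}$ and $M:=2\Delta+2g+1$. Let $\widehat d(a,a):=0$, and for $a\ne b$ let
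$$\widehat d(a,b):=-\log\max\Big\{0,\ \frac1k\sum_{\ell\in[k]}\psi(x^{(\ell)}_a)\psi(x^{(\ell)}_b)\Big\}.$$
By Hoeffding's inequality, with probability $\ge1-2^{-3L}$ all the empirical averages are within $k^{-2/5}$ of their means (3). Since $\exp(10M)=\widetilde O(1)$, this implies
$$|\widehat d(a,b)-d(a,b)|\le\epsilon/6\quad\text{whenever}\quad\min\{d(a,b),\widehat d(a,b)\}\le10M. \tag{16}$$

**The proximity graph.** Let $G$ join two taxa when $\widehat d\le M$. Pairs with $d\le M-1$ are joined, and joined pairs have $d\le M+1$.

The taxa on either side of any tree edge induce a connected subgraph of $G$. This follows by induction on rooted subtrees. By (R2), the two child subtrees of an internal vertex contain taxa at distance at most $2\Delta+2g=M-1$ from each other.

**Local splits.** For each edge $ab$ of $G$, let $Y:=\{c:\widehat d(a,c)\le3M\}$. This set contains every taxon with $d(a,c)\le2M+2$. For $c\in Y$, let $y_c$ be the distance from $a$ to the vertex where $c$ branches off the tree path from $a$ to $b$. By (16),
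$$\widehat y_c:=\tfrac12\big(\widehat d(a,b)+\widehat d(a,c)-\widehat d(b,c)\big)$$
is within $\epsilon/4$ of $y_c$. By (R2), every vertex of the path is the branching vertex of some $c\in Y$.

Sort the values $\widehat y_c$. A gap of size $\gamma>\epsilon/2$ between consecutive values partitions $Y$ into $Y^-,Y^+$ with $\max_{Y^-}y<\min_{Y^+}y$. These two numbers are the positions of adjacent vertices on the path. The edge $e$ between those vertices separates $Y^-$ from $Y^+$, and $|\gamma-w^\star_e|\le\epsilon/2$.

**Global splits.** Any edge of $G$ that crosses the split $e$ has both ends within distance $2M+2$ of $a$, and hence in $Y$. Deleting from $G$ all edges between $Y^-$ and $Y^+$ therefore leaves exactly two components, which are the sides of $e$.

We record this split with $\widehat w_e:=\min\{\gamma,g\}$, keeping any one value if it is found repeatedly. All other entries are zero. If any step is undefined, we return the zero vector.

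Every recorded split is a true edge, with error at most $\epsilon/2$. Conversely, suppose $w^\star_e>\epsilon$. By (R2), there are taxa $a,b$ on opposite sides of $e$ with $d(a,b)\le2\Delta+g$. They are joined in $G$, and $e$ produces a gap larger than $\epsilon/2$ for this pair. So every unrecorded edge has length at most $\epsilon$. ∎

### A.3 Proof of Lemma 2

For $i\in\{0,1\}$, consider the reflected diffusion in $\mathcal K$,
$$\mathrm d\mathbf t^i_s=-\nabla V_i(\mathbf t^i_s)\,\mathrm ds+\sqrt2\,\mathrm d\mathbf b_s+\mathrm d\mathbf r^i_s,$$
with a common Brownian motion $\mathbf b$. A coordinate of $\mathbf r^i$ increases only when that coordinate of $\mathbf t^i$ is at its lower limit, and decreases only when it is at its upper limit. The drifts are Lipschitz, so strong solutions exist [Tan79]. The density $\propto\exp(-V_i)$ is stationary (see, e.g., [BEL18]), and we start each process from it.

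The process $\mathbf y_s:=\mathbf W(\mathbf t^0_s-\mathbf t^1_s)$ is continuous and has finite variation. In each coordinate, $(t^0_e-t^1_e)(\mathrm dr^0_e-\mathrm dr^1_e)\le0$. Since $\mathbf W$ is diagonal, reflection cannot increase $\|\mathbf y_s\|_2$.

Write $\nabla V_0(\mathbf t^0)-\nabla V_0(\mathbf t^1)$ as an integral of the Hessian along the segment between the two points. The hypotheses then give
$$\mathrm d\|\mathbf y_s\|_2^2\le\big(-2\alpha\|\mathbf y_s\|_2^2+2\beta\|\mathbf y_s\|_2\big)\,\mathrm ds\le\big(-\alpha\|\mathbf y_s\|_2^2+\beta^2/\alpha\big)\,\mathrm ds.$$
Hence $\|\mathbf y_s\|_2^2\le\exp(-\alpha s)\|\mathbf y_0\|_2^2+\beta^2/\alpha^2$. As $\mathcal K$ is compact, the laws of $(\mathbf t^0_s,\mathbf t^1_s)$ have a weak limit point as $s\to\infty$. Any such limit is the required coupling. ∎

## B Proof of Proposition 1

Write $\mathbf Q=\omega(\mathbf P-\mathbf I)$, where $\omega>0$ and $\mathbf P$ is a reversible stochastic matrix. At each site, the chain along an edge of length $t$ takes a $\mathrm{Poisson}(\omega t)$ number of steps of $\mathbf P$. Call an internal edge *silent* if no step occurs on it at any site. Given the topology, the $n-3$ internal edges are silent independently, each with probability
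$$p=\int_0^g\exp(-\omega kt)\,\phi(t)\,\mathrm dt\ge\frac{c'}k$$
for a constant $c'>0$ depending on $(\mathbf Q,\phi)$.

Let $m$ be the number of silent edges. Let $\mathcal T$ be the topology obtained by contracting them, together with the step counts on the remaining edges. Given $\mathcal T$, the data are independent of the original topology.

All binary refinements of $\mathcal T$ have the same joint probability with $\mathcal T$, so they are conditionally equally likely. Their number is $\prod_v(2\deg(v)-5)!!$, taken over the internal vertices of $\mathcal T$. This is at least $3^m$, because $\sum_v(\deg(v)-3)=m$.

Any function of $\mathbf X$ therefore equals the true topology with probability at most
$$\mathbb E\,3^{-m}=(1-2p/3)^{n-3}\le\exp\Big(-\frac{c'n}{6k}\Big).$$
For the posterior mode, this probability is exactly the expected largest posterior probability of a topology. ∎
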